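# On a Short Proof of the Characterization of the Distance to Infeasibility in Nonconic Convex Optimization

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Freund and Ordóñez's characterization of the primal and dual distances to infeasibility of the finite-dimensional problem

$$\min_x\ \{c^tx \mid Ax-b\in C_Y,\ x\in P\},$$

where $C_Y$ is a nonempty closed convex cone, $P$ is a nonempty closed convex set, and the norms are arbitrary. The proof is one cycle of three inequalities and rests only on the separation of convex sets. An infeasible perturbation is read directly from a separating hyperplane, so no strong duality theorem is needed. The argument allows the cone to be nonclosed, which makes the dual characterization a special case of the primal one. As an application, we recover their bounds on reliable solutions, assuming that the relevant distance to infeasibility is positive and the relevant cone is not a subspace.

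*Key words:* condition number; distance to infeasibility; convex optimization; separation; rank-one perturbation

*MSC2020 subject classification:* Primary: 90C25, 90C31

## 1. Introduction.

Renegar [10, 11] measured the conditioning of a conic optimization problem by the size of the smallest change in its data that makes the problem or its dual infeasible. Freund and Ordóñez [2] carried this theory over to the ground-set model

$$(GP_d)\qquad \begin{array}{rl}\min\limits_x & c^tx\\ \text{s.t.} & Ax-b\in C_Y,\\ & x\in P,\end{array}$$

in which the data are $d=(A,b,c)$ and the closed convex set $P$ need not be a cone. Their central result [2, Theorems 4.1 and 4.2] has the form

$$\rho=j=r, \tag{1}$$

once for the primal and once for the dual. Here $\rho$ is the distance to infeasibility, $j$ is the least residual of a normalized certificate of infeasibility, and $r$ measures how far the homogenized system can reach in its worst direction. The geometric bounds of [2], and its bounds on the deformation of feasible regions, are derived from (1).

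For conic problems, such characterizations are due to Renegar [11, Theorem 3.5] and Freund and Vera [3]. Lewis [4, 5] and Dontchev et al. [1] developed them for convex processes and, through homogenization, for inhomogeneous inclusions. Peña [8] brought out the role of rank-one perturbations and their connection with the associated optimization problems.

The standard proof has three ingredients: a theorem of the alternative, a rank-one construction, and norm duality (see the outline for linear systems in Peña [9]). In Freund and Ordóñez [2] and in Lewis [6], the first two give $\rho=j$, and a separate strong duality theorem gives $j=r$. For the ground-set model, the dual characterization then takes a second, parallel proof, for which [2] refers to Ordóñez [7].

We prove instead that

$$\rho\le r\le j\le\rho .$$

This simplifies the proof in two ways.

- **Strong duality is not needed.** Between $r$ and $j$, the cycle uses only weak duality. The inequalities $j\le r$ and $\rho\le j$, which construct a multiplier and then convert it into a perturbation, are replaced by one short step that involves no multiplier.
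- **The dual needs no proof of its own.** The constraints of the dual problem have the same form as those of $(GP_d)$, except that their cone may fail to be closed. The cycle does not require a closed cone, so the dual result follows by substitution.

The individual tools are known. The two sets that we separate to prove $\rho\le r$ are an inhomogeneous version of those in Lewis [6, proof of Theorem 4.1], which is the closest earlier argument we know. Lewis continues from the hyperplane to an adjoint multiplier, using surjectivity and a subgradient argument. We use the hyperplane itself as a rank-one perturbation of the kind studied by Peña [8]. Our proof of $j\le\rho$ is the one in [2], written without its auxiliary lemma.

In §2, we put the primal and dual constraints into a common format. Section 3 states and proves the characterization. In §4, we deduce the two main geometric theorems of [2]. Section 5 offers some closing comments, and the appendix states the textbook facts that we use.

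**Notation and general assumptions.** The spaces $\mathbb R^n$ and $\mathbb R^m$ carry arbitrary norms $\|\cdot\|$, with dual norms $\|\cdot\|_*$. Matrices carry the operator norm. The norm of $A^t$ with respect to the dual norms equals $\|A\|$. We set $\|d\|:=\max\{\|A\|,\|b\|,\|c\|_*\}$. Every cone contains the origin, and $K^*:=\{y\mid y^tw\ge0\text{ for all }w\in K\}$. We use the conventions $\inf\varnothing=\infty$, $1/0=\infty$, and $1/\infty=0$. Throughout, $P\subseteq\mathbb R^n$ is a nonempty closed convex set and $C_Y\subseteq\mathbb R^m$ is a closed convex cone.

## 2. Distances to infeasibility for $(GP_d)$ and its dual.

**2.1. The primal and dual distances.** The definitions in this subsection are those of [2]. The homogenization of $P$ and its dual cone are

$$C:=\operatorname{cl}\{(tx,t)\mid x\in P,\ t>0\},\qquad C^*=\{(s,u)\mid s^tx+u\ge0\text{ for all }x\in P\}.$$

The recession cone $R$ of $P$ consists of the vectors $h$ for which some ray $\{x+\theta h\mid\theta\ge0\}$ lies in $P$. The dual of $(GP_d)$ maximizes $b^ty-u$, and the two feasible regions are

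$$X_d:=\{x\in P\mid Ax-b\in C_Y\},\qquad Y_d:=\{(y,u)\mid y\in C_Y^*,\ (c-A^ty,u)\in C^*\}.$$

The distances to infeasibility are

$$\rho_P(d):=\inf\{\|\Delta d\|\mid X_{d+\Delta d}=\varnothing\},\qquad \rho_D(d):=\inf\{\|\Delta d\|\mid Y_{d+\Delta d}=\varnothing\}.$$

**2.2. A common format.** Let $K\subseteq\mathbb R^m$ be a convex cone, *not necessarily closed*, and consider the system

$$Ax-b\in K,\qquad x\in P. \tag{2}$$

Write $X$ for its solution set. Write $\rho$ for the infimum of $\max\{\|\Delta A\|,\|\Delta b\|\}$ over all perturbations that make (2) infeasible. For $K=C_Y$ we have $\rho=\rho_P(d)$.

For the dual, let $D:=\{s\mid (s,u)\in C^*\text{ for some }u\}$. This is the convex cone of linear functionals that are bounded below on $P$. Then $Y_d\ne\varnothing$ exactly when the system

$$(-A^t)y-(-c)\in D,\qquad y\in C_Y^* \tag{3}$$

has a solution. This system has the form (2). When both spaces carry their dual norms, its distance to infeasibility is $\rho_D(d)$.

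The cone $D$ can fail to be closed: for $P=\{x\in\mathbb R^2\mid x_2\ge x_1^2\}$ it is $\{s\mid s_2>0\}\cup\{0\}$. Its dual cone and closure are classical (Rockafellar [12, Corollary 14.2.1]), and we include the argument.

**Proposition 2.1.** *$D^*=R$ and $\operatorname{cl}D=R^*$.*

**Proof.** A functional that is bounded below on a ray is nonnegative on its direction, so $R\subseteq D^*$. Conversely, let $h\in D^*$. Any half-space $\{x\mid s^tx+u\ge0\}$ containing $P$ has $s\in D$, and therefore contains $P+\theta h$ for all $\theta\ge0$. Since $P$ is the intersection of these half-spaces, $h\in R$. Finally, $\operatorname{cl}D=D^{**}=R^*$. $\square$

## 3. Characterization of the distances to infeasibility.

Associate with (2) the quantities

$$j:=\inf\big\{\max\{\|A^ty+s\|_*,\,|b^ty-u|\}\ \big|\ \|y\|_*=1,\ y\in K^*,\ (s,u)\in C^*\big\}, \tag{4}$$

$$\varphi(v):=\sup\big\{\theta\ \big|\ Ax-bt-\theta v\in\operatorname{cl}K,\ \|x\|+|t|\le1,\ (x,t)\in C\big\}, \tag{5}$$

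$$r:=\inf\{\varphi(v)\mid \|v\|\le1\}. \tag{6}$$

Note that $\varphi(v)\ge0$, because $(x,t,\theta)=0$ is feasible in (5).

**Theorem 3.1.** *For every nonempty closed convex set $P$, convex cone $K$, and data $(A,b)$, we have $\rho=j=r$. If this value is finite, the infima (4) and (6) are attained. The supremum (5) is attained whenever it is finite.*

The next two corollaries are Theorems 4.1 and 4.2 of [2]. The feasibility hypotheses made there are not needed. Each extremum is attained when finite.

**Corollary 3.1.** *For every data instance $d$,*

$$\rho_P(d)=\min_{\substack{\|y\|_*=1,\ y\in C_Y^*\\ (s,u)\in C^*}}\max\{\|A^ty+s\|_*,|b^ty-u|\}
=\min_{\|v\|\le1}\ \max_{\substack{Ax-bt-\theta v\in C_Y\\ \|x\|+|t|\le1\\ (x,t)\in C}}\theta .$$

**Corollary 3.2.** *For every data instance $d$,*

$$\rho_D(d)=\min_{\substack{\|x\|=1,\ x\in R\\ p\in C_Y,\ g\ge0}}\max\{\|Ax-p\|,|c^tx+g|\}
=\min_{\|v\|_*\le1}\ \max_{\substack{-A^ty+c\delta-\theta v\in R^*\\ \|y\|_*+|\delta|\le1\\ y\in C_Y^*,\ \delta\ge0}}\theta .$$

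**Proof of Theorem 3.1.** *Step 1: $\rho\le r$.* We may assume that (2) is feasible, since otherwise $\rho=0$. Take $v$ with $\|v\|\le1$ and $\gamma:=\varphi(v)<\infty$. The nonempty convex sets

$$S:=\{(x,\theta)\mid x\in P,\ Ax-b-\theta v\in K\},\qquad T:=\{(x,\theta)\mid \theta>\gamma(1+\|x\|)\}$$

are disjoint, because $(x,1,\theta)/(1+\|x\|)$ is feasible in (5) for every $(x,\theta)\in S$. Separate them by a hyperplane. For each $x\in\mathbb R^n$, the set $T$ contains $(x,\theta)$ for all large $\theta$. The hyperplane is therefore the graph of an affine function $a^tx+a_0$, with $T$ above it:

$$\theta\le a^tx+a_0\ \text{ on }S,\qquad\quad a^tx+a_0\le\gamma(1+\|x\|)\ \text{ on }\mathbb R^n.$$

The second inequality gives $a_0\le\gamma$ and $\|a\|_*\le\gamma$. By the first, for $\varepsilon>0$ no point $(x,\ a^tx+\gamma+\varepsilon)$ lies in $S$. This says precisely that

$$(A-va^t)x-\big(b+(\gamma+\varepsilon)v\big)\in K,\qquad x\in P$$

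is infeasible. Hence $\rho\le\gamma+\varepsilon$. Let $\varepsilon\downarrow0$ and take the infimum over $v$.

*Step 2: $r\le j$.* Let $(y,s,u)$ be feasible in (4), with value $\mu$. Since $\|y\|_*=1$, some unit vector $v$ has $y^tv=1$. Every $(x,t,\theta)$ feasible in (5) satisfies

$$0\le y^t(Ax-bt-\theta v)+(s^tx+ut)=(A^ty+s)^tx+(u-b^ty)t-\theta\le\mu-\theta .$$

Hence $r\le\varphi(v)\le\mu$.

*Step 3: $j\le\rho$.* Suppose that (2) is infeasible for the data $(\bar A,\bar b)$. Separating the disjoint convex sets $\bar AP-\bar b$ and $K$ gives $y$ with $\|y\|_*=1$ and

$$y^t(\bar Ax-\bar b)\le y^tw\qquad\text{for all }x\in P,\ w\in K.$$

Scaling $w$ shows that $y\in K^*$. Taking $w=0$ shows that $(-\bar A^ty,\bar b^ty)\in C^*$. Hence

$$j\le\max\{\|(A-\bar A)^ty\|_*,\,|(b-\bar b)^ty|\}\le\max\{\|A-\bar A\|,\,\|b-\bar b\|\}.$$

This completes the cycle. As for attainment, problem (4) has compact sublevel sets, so it has a minimizer if $j<\infty$. Step 2 turns this minimizer into a unit vector $v$ with $\varphi(v)\le j=r$. Whenever $\varphi(v)<\infty$, the feasible points of (5) with $\theta\ge0$ form a nonempty compact set. $\square$

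**Proof of Corollaries 3.1 and 3.2.** For the first, take $K=C_Y$. For the second, apply the theorem to (3), with the dual norms. By Proposition 2.1 and $C_Y^{**}=C_Y$, this amounts to the following substitutions in (4)–(6):

| System (2) | $A$ | $b$ | $C$ | $C^*$ | $K^*$ | $\operatorname{cl}K$ |
|---|---|---|---|---|---|---|
| System (3) | $-A^t$ | $-c$ | $C_Y^*\times\mathbb R_+$ | $C_Y\times\mathbb R_+$ | $R$ | $R^*$ |

The resulting problems are those of Corollary 3.2. $\square$

## 4. Geometric properties of the feasible regions.

Freund and Ordóñez [2, Theorems 5.1 and 5.3] use their characterization to find *reliable* solutions, which have moderate norm and lie well inside the feasible region. The format (2) lets us treat their primal and dual theorems together. The point $\bar x$ below is their construction.

For a convex set $Q$ and $x\in Q$, denote the distance from $x$ to the relative boundary by

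$$\omega_Q(x):=\inf\{\|x-z\|\mid z\in(\operatorname{aff}Q)\setminus Q\}.$$

Dual norms are used in the dual spaces, and $Y_d$ carries the norm $\|y\|_*+|u|$.

If $Q$ is a closed convex cone that is not a subspace, then $\omega_Q$ is continuous, positively homogeneous, at most $\|\cdot\|$, and positive on $\operatorname{relint}Q$. So the min-width

$$\tau_Q:=\max\{\omega_Q(w)\mid w\in Q,\ \|w\|=1\}$$

is attained and lies in $(0,1]$.

**Theorem 4.1.** *Suppose that $\rho>0$ and that $\operatorname{cl}K$ is not a subspace. For $x^0\in P$, set*

$$\kappa:=\frac{\|Ax^0-b\|+\|A\|}{\rho},\qquad \alpha:=\omega_P(x^0),\qquad \beta:=\min\{\alpha,\tau_{\operatorname{cl}K}\}.$$

*Then there are $\bar x\in X$ and $\lambda\in[1,1+\kappa]$ such that*

$$\lambda\|\bar x-x^0\|\le\kappa\max\{1,\|x^0\|\},\quad \lambda\|\bar x\|\le\|x^0\|+\kappa,\quad \lambda\,\omega_P(\bar x)\ge\alpha,\quad \lambda\,\omega_X(\bar x)\ge\beta. \tag{7}$$

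The first corollary below contains all eight inequalities of [2, Theorem 5.1]. The second contains those of [2, Theorem 5.3], without the factor $\max\{1,\|A\|\}$ that appears in three of them. A bound with $\sigma=0$ is vacuous.

**Corollary 4.1.** *Suppose that $\rho_P(d)>0$ and that $C_Y$ is not a subspace. Let $x^0\in P$, and define $\kappa,\alpha,\beta$ as above with $K=C_Y$. Then some $\bar x\in X_d$ satisfies*

$$\|\bar x-x^0\|\le\kappa\max\{1,\|x^0\|\},\qquad \|\bar x\|\le\|x^0\|+\kappa, \tag{8}$$

*and, for both $(\omega,\sigma)=(\omega_P(\bar x),\alpha)$ and $(\omega,\sigma)=(\omega_{X_d}(\bar x),\beta)$,*

$$\frac1\omega\le\frac{1+\kappa}{\sigma},\qquad \frac{\|\bar x-x^0\|}{\omega}\le\frac{\kappa\max\{1,\|x^0\|\}}{\sigma},\qquad \frac{\|\bar x\|}{\omega}\le\frac{\|x^0\|+\kappa}{\sigma}. \tag{9}$$

**Corollary 4.2.** *Suppose that $\rho_D(d)>0$ and that $R$ is not a subspace. Let $y^0\in C_Y^*$ and $\varepsilon>0$, and set*

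$$\kappa:=\frac{\|c-A^ty^0\|_*+\|A\|}{\rho_D(d)},\qquad\alpha:=\omega_{C_Y^*}(y^0),\qquad\beta:=\min\{\alpha,\tau_{R^*}\}.$$

*Then some $(\bar y,\bar u)\in Y_d$ satisfies (8) and (9), with $\bar y,y^0,\|\cdot\|_*$ in place of $\bar x,x^0,\|\cdot\|$, for both*

$$(\omega,\sigma)=\big(\omega_{C_Y^*}(\bar y),\ \alpha\big)\qquad\text{and}\qquad(\omega,\sigma)=\big(\omega_{Y_d}(\bar y,\bar u),\ \beta/(1+\varepsilon)\big).$$

**Proof of Theorem 4.1.** We have $X\neq\varnothing$ because $\rho>0$, and $\rho=j<\infty$ because $K^*\ne\{0\}$. If $A=0$, then $X=P$, and we take $\bar x=x^0$ and $\lambda=1$.

Otherwise, write $\tau:=\tau_{\operatorname{cl}K}$ and choose $w^0\in\operatorname{cl}K$ with $\|w^0\|=\|A\|$ and $\omega_{\operatorname{cl}K}(w^0)=\tau\|A\|>0$. The vector $v:=(w^0+b-Ax^0)/(\kappa\rho)$ has norm at most $1$. By Theorem 3.1, problem (5) has a feasible point with $\theta\ge\rho$. Multiplying that point by $\kappa\rho/\theta$ gives $(x,t)\in C$ and $w\in\operatorname{cl}K$ with

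$$\|x\|+t\le\kappa,\qquad A(x^0+x)-(1+t)b=w^0+w.$$

Set $\lambda:=1+t$ and $\bar x:=(x^0+x)/\lambda$. The first two bounds in (7) follow from $\lambda(\bar x-x^0)=x-tx^0$ and $\lambda\bar x=x^0+x$.

For the other two bounds, observe that for any $h\in\mathbb R^n$:

(i) If $x^0+h\in P$, then $\bar x+h/\lambda\in P$. Indeed, $(x^0+h,1)+(x,t)\in C$, and $\{z\mid(z,1)\in C\}=P$ because $P$ is closed.

(ii) If $w^0+Ah\in\operatorname{relint}\operatorname{cl}K$, then $A(\bar x+h/\lambda)-b=(w^0+Ah+w)/\lambda\in K$, by Proposition A.2.

Taking $h=0$ shows that $\bar x\in X$. If $h$ is parallel to $\operatorname{aff}P$ and $\|h\|<\alpha$, then (i) applies, which gives $\lambda\omega_P(\bar x)\ge\alpha$.

If $h$ is parallel to $\operatorname{aff}X$ and $\|h\|<\beta$, then (i) applies again. So does (ii), because $Ah\in\operatorname{span}K$ and $\|Ah\|<\tau\|A\|$. This gives $\lambda\omega_X(\bar x)\ge\beta$. $\square$

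**Proof of Corollary 4.1.** The bounds (8) follow from (7) and $\lambda\ge1$. For (9), combine $1/\omega\le\lambda/\sigma$ with $\lambda\le1+\kappa$ and with the first two bounds in (7). $\square$

**Proof of Corollary 4.2.** The cone $\operatorname{cl}D=R^*$ is not a subspace. Theorem 4.1 therefore applies to (3), and gives $\lambda$ and a point $\bar y$ in the solution set $X$ of (3). As in the preceding proof, it suffices to find $\bar u$ such that $(\bar y,\bar u)\in Y_d$ and

$$\omega_{Y_d}(\bar y,\bar u)\ge\eta:=\frac{\beta}{(1+\varepsilon)\lambda}.$$

The set $Y_d$ is the epigraph of the convex function $f(y):=-\inf_{x\in P}(c-A^ty)^tx$ restricted to $X$, where it is finite. If $\eta=0$, take $\bar u=f(\bar y)$.

Otherwise $\eta<\omega_X(\bar y)$, so the closed ball of radius $\eta$ about $\bar y$ in $\operatorname{aff}X$ lies in $\operatorname{relint}X$. By Proposition A.3, $f$ has a finite maximum $M$ on this ball. Take $\bar u:=M+\eta$. Every point of $\operatorname{aff}Y_d=(\operatorname{aff}X)\times\mathbb R$ within distance $\eta$ of $(\bar y,\bar u)$ then belongs to $Y_d$. $\square$

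## 5. Concluding remarks.

Both characterizations of Freund and Ordóñez follow from the three steps of §3, which consist of two separations and one weak duality estimate. The strong duality lemma [2, Lemma A.1] and the separate treatment of the dual are no longer required. We also use no adjoint processes, open mapping theorem, or minimax theorem.

The order of the cycle explains why $K$ need not be closed. Step 1 uses only $K\subseteq\operatorname{cl}K$, Step 2 uses only $K^*=(\operatorname{cl}K)^*$, and Step 3 separates from $K$ itself. Like [2], we work in finite dimensions. This matters in Step 3, where neither of the separated sets need have an interior point.

## Appendix.

We use the following standard facts about convex sets in finite dimensions. Sections 2 and 3 use only the first.

**Proposition A.1** (Rockafellar [12, Theorems 11.3, 11.5, and 14.1]). *If $S$ and $T$ are disjoint nonempty convex sets, there is $y\ne0$ with $y^tz\le y^tz'$ for all $z\in S$ and $z'\in T$. A closed convex set is the intersection of the closed half-spaces containing it. A convex cone $K$ satisfies $K^{**}=\operatorname{cl}K$.*

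**Proposition A.2** (Rockafellar [12, Theorems 6.1 and 6.3]). *If $Q$ is convex, $z\in\operatorname{relint}\operatorname{cl}Q$, and $w\in\operatorname{cl}Q$, then $(z+w)/2\in\operatorname{relint}Q$. In particular, $z+w\in Q$ when $Q$ is a cone.*

**Proposition A.3** (Rockafellar [12, Theorem 10.1]). *A finite convex function on a convex set $Q$ is continuous relative to $\operatorname{relint}Q$.*
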